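# SHARP CONVERGENCE THRESHOLDS FOR CLOAKFL: ANALYZING CALIBRATED PROXY DISTRIBUTION VIA AN ENERGY INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proxy Model Distribution (PMD) limits the exposure of a federated model by giving clients perturbed copies of it. CloakFL scales each perturbation to $\rho$ times the client's previous update and has an $O(1/T)$ guarantee for strongly convex objectives. That guarantee, however, assumes bounded gradients, full participation, and perturbations that are unbiased and as small as the learning rate. We prove the $O(1/T)$ rate without these assumptions whenever $\rho<2\sqrt\kappa/(\kappa+1)$, where $\kappa$ is the condition number. The result allows arbitrary perturbation directions, and the threshold is exact for that class. For CloakFL's own directions its order $\kappa^{-1/2}$ is optimal, since the algorithm can diverge on noiseless two-dimensional quadratics. We also find the exact threshold for non-convex objectives. Finally, two server-side changes extend convergence to every $\rho\le1$ under full participation. At $\rho=1$ they give a proven proxy–server loss gap of order $1/T$.

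## 1 INTRODUCTION

Federated learning (McMahan et al., 2017) shows the current model to every participant. PMD reduces what a participant can take away by having it train from a degraded copy. In CloakFL (Anonymous, 2026), the degradation points along another client's drift, and its size is proportional to the recipient's last update.

The main theorem of that paper gives an $O(1/T)$ rate for perturbations that satisfy three moment conditions. It does not show that CloakFL satisfies them, and there are two obstacles. Rescaling the drifts destroys their zero mean, which leaves a bias as large as a gradient step. Moreover, the update that sets the next perturbation contains the current one, so perturbations feed back on themselves. The authors leave practical perturbation schemes, partial participation and non-convex objectives open. Related analyses cover zero-mean noise (Wei & Shen, 2022) or a fixed linear rule (Sun et al., 2023); see Appendix B.

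We analyze the feedback loop directly. Each client acts like a heavy-ball method whose momentum is rotated arbitrarily between rounds. An energy inequality measures how much descent survives the worst rotation, and a two-dimensional example shows that the resulting threshold is exact. Our contributions are the following.

- **Convergence of the implemented algorithm.** We prove an $O(1/T)$ rate for $\rho<2\sqrt\kappa/(\kappa+1)$, covering layer-wise scaling, client sampling, stale scales and cold starts. We also prove a non-convex counterpart.
- **Matching divergence results.** Both thresholds are exact over all direction rules. CloakFL itself can diverge when $\rho$ is a constant multiple of $\kappa^{-1/2}$.
- **A variant with a protection guarantee.** Signed CloakFL converges for all $\rho\le1$ and can diverge for all $\rho>1$. At $\rho=1$ its perturbations have size $T^{-1/2}$, whereas the original theorem permits only $T^{-1}$.

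## 2 PRELIMINARIES

### 2.1 FEDERATED LEARNING WITH PROXY MODELS

There are $N\ge2$ clients. In round $r$ the server draws a fresh uniform subset $\mathcal S_r$ of $K$ clients, and a bar denotes an average over $\mathcal S_r$. Client $i\in\mathcal S_r$ starts at $w_r+\delta_{r,i}$, takes $E$ SGD steps, and returns $w^+_{r,i}$. Its local update, drift and model update are

$$\Delta_{r,i}=w^+_{r,i}-w_r-\delta_{r,i},\qquad d_{r,i}=\Delta_{r,i}-\bar\Delta_r,\qquad m_{r,i}=\delta_{r,i}+\Delta_{r,i}.$$

Averaging the returned models gives $w_{r+1}=w_r+\bar m_r$. The initial model $w_0$ is deterministic, and $\delta_{0,i}=0$.

### 2.2 CALIBRATED PERTURBATIONS

Let $M_{r,i}$ be the last model update of client $i$ before round $r$, or zero if there is none. The reference vector $R_{r,i}$ equals $M_{r,i}$ for a returning client. For a new client it equals $M_{r,k}$, with $k$ chosen by the server. CloakFL assigns distinct sources $j\in\mathcal S_{r-1}\setminus\{i\}$ to the clients $i\in\mathcal S_r$ and sets, in every layer $\ell$,

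$$\delta^{(\ell)}_{r,i}=\rho\,\frac{\|R^{(\ell)}_{r,i}\|}{\|d^{(\ell)}_{r-1,j}\|+\epsilon}\,d^{(\ell)}_{r-1,j},\tag{1}$$

where $\epsilon>0$ is a stability constant.

**Definition 2.1** (Calibrated rule)**.** *A rule that chooses $\delta_{r,i}$ from the history, $\mathcal S_r$ and private randomness is $\rho$-calibrated if*

$$\|\delta_{r,i}\|\le\rho\lambda_r\|R_{r,i}\|,\qquad \lambda_r:=\min\Big\{1,\ \max_{j\in\mathcal S_{r-1}}\|d_{r-1,j}\|/\epsilon\Big\}.$$

Summing squares over layers shows that (1) is $\rho$-calibrated for every layer structure and every assignment.

### 2.3 THREAT MODEL

A uniformly random coalition of $k$ clients averages the proxies it received in round $T$, either before or after local training. For the resulting model $\hat w$, let $\mathrm{Gap}_T(k)=\mathbb E[F(\hat w)-F(w_T)]$, where $F$ is the global objective. This covers the Proxy, Proxy Train, Coll. Proxy and Coll. Train attacks of Anonymous (2026).

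## 3 THEORETICAL ANALYSIS

### 3.1 PROBLEM FORMULATION

The objective is $F=\frac1N\sum_iF_i$. Each $F_i$ is $L$-smooth, and $F^\star=\inf F$ is finite. Except in Theorem 3.2, each $F_i$ is also $\mu$-strongly convex. We then write $w^\star$ for the minimizer of $F$ and set

$$\kappa=\frac L\mu,\qquad \rho_\star=\frac{2\sqrt\kappa}{\kappa+1},\qquad \zeta^2=\frac1N\sum_i\|\nabla F_i(w^\star)\|^2 .$$

The learning rate at local step $e$ of round $r$ is

$$\eta_{r,e}=\frac{\theta}{\mu(\gamma+rE+e)},\qquad\gamma\ge4\theta\kappa.\tag{2}$$

The original schedule has $\theta=2$ and $\gamma=\max\{8\kappa,E\}$.

### 3.2 CONVERGENCE RESULT

The first assumption holds throughout. The second is used only for leading constants.

**Assumption 3.1** (Bounded variance)**.** *Mini-batches are drawn independently. At every point, the stochastic gradient of client $i$ is unbiased with variance at most $\sigma_i^2$. We write $\sigma^2=\frac1N\sum_i\sigma_i^2$.*

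**Assumption 3.2** (Bounded fourth moment)**.** *The gradient noise has uniformly bounded fourth moments.*

**Theorem 3.1.** *Let $0\le\rho<\rho_\star$ and $\alpha=\frac{1-\rho/\rho_\star}{1-\rho^2}$, and take $\theta>1/(2\alpha)$. For every $K$ and $E$, every $\rho$-calibrated rule, including CloakFL, satisfies*

$$\mathbb E[F(w_T)]-F^\star=O(1/T).$$

*If Assumption 3.2 also holds, then*

$$\limsup_{T\to\infty}T\big(\mathbb E[F(w_T)]-F^\star\big)\le\frac{\theta^2\kappa\,v}{2\mu(2\theta\alpha-1)},\qquad v=\frac{\sigma^2}{KE}+\frac{N-K}{K(N-1)}\zeta^2 .$$

The original schedule meets the condition on $\theta$ for all $\rho\le\frac34\rho_\star$. Without convexity, the dissimilarity constant of Karimireddy et al. (2020) determines the threshold.

**Theorem 3.2.** *Let the $F_i$ be possibly non-convex, and suppose that for some $B\ge1$ and $\zeta\ge0$,*

$$\frac1N\sum_i\|\nabla F_i(w)\|^2\le B^2\|\nabla F(w)\|^2+\zeta^2\quad\text{for all }w.$$

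*Take $\eta_{r,e}=\eta/(\sqrt{r+2}\,\log(r+2))$ with $\eta>0$. If $\rho<1/B$, every $\rho$-calibrated rule satisfies*

$$\min_{r<T}\mathbb E\|\nabla F(w_r)\|^2=O(\log T/\sqrt T).$$

Appendix C proves both theorems.

### 3.3 SHARPNESS

**Theorem 3.3.** *Fix $\epsilon>0$. In each case below there is an instance on which $F(w_T)\to\infty$. It has quadratic objectives on $\mathbb R^2$ with a common minimizer, exact gradients, one layer, $E=1$ and $K=N$.*

*(a) Some $\rho$-calibrated rule diverges if $\kappa>1$, $\rho>\rho_\star$ and $\theta$ is large enough. Likewise, the threshold $1/B$ in Theorem 3.2 cannot be increased for any $B>1$.*

*(b) CloakFL diverges under every assignment of sources, including a random one, if $24/\sqrt\kappa\le\rho\le1/10$, $\theta\ge1/2$ and $\gamma$ is large enough.*

*(c) CloakFL with a cyclic assignment diverges if $10/\sqrt\kappa\le\rho\le1-10/\sqrt\kappa$ and $\theta\ge1/2$. This includes the original schedule.*

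Thus no fixed $\rho\in(0,1)$ is safe for all condition numbers.

The constant $\epsilon$, introduced for numerical stability, is also needed for exact convergence. For $\epsilon=0$ we set $\lambda_r=1$ and read $0/0$ as $0$ in (1).

**Proposition 3.4.** *Let $\epsilon=0$ and $\rho<\rho_\star$. Every $\rho$-calibrated rule satisfies*

$$\limsup_{T\to\infty}\ \mathbb E[F(w_T)]-F^\star\le\frac{2\rho^2(\zeta^2+\sigma^2/E)}{\mu(1-\rho/\rho_\star)^2}.$$

*On an instance with $\kappa=1$ and $\sigma=0$, the error of CloakFL tends to $\rho^2\zeta^2/(\mu(3-\rho)^2)$.*

Appendix C proves the upper bound, and Appendix D gives all the examples.

### 3.4 COMPARISON WITH THE ORIGINAL ANALYSIS

The original theorem takes $K=N$ and bounds the second moment of stochastic gradients by $G^2$. It also requires $\bar\delta_r$ to be conditionally centered with second moment at most $\eta_{r,0}^2\varepsilon_{\rm agg}^2$, and the $\delta_{r,i}$ to have dispersion at most $\eta_{r,0}^2D^2$. Its bound is asymptotic to $2\kappa C_{\rm old}/(\mu ET)$, where

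$$C_{\rm old}=\frac{\sigma^2}N+6L\Gamma+16(E-1)^2G^2+16D^2+\varepsilon_{\rm agg}^2,\qquad \Gamma=F^\star-\frac1N\sum_i\min F_i .$$

Theorem 3.3(c) shows that CloakFL need not satisfy these hypotheses or their conclusion.

Theorem 3.1 uses none of them. Under Assumption 3.2, with the same schedule, $K=N$ and $\rho\le\rho_\star/2$, it replaces $C_{\rm old}$ by

$$C_{\rm new}=\frac{\sigma^2}N .$$

The leading term therefore has linear speedup in both $N$ and $E$. Our estimates also cover the abstract perturbations of the original theorem, without the bound $G$ (Remark C.6).

## 4 SIGNED CLOAKFL

Under either the original hypotheses or Theorem 3.1, the perturbations have root mean square $O(1/T)$. By smoothness, a proxy's expected loss then differs from the server's by $O(T^{-3/2})$, which is of lower order than the $O(1/T)$ error bound. We now enlarge this gap and remove the dependence of the threshold on $\kappa$.

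### 4.1 PERTURBATION CONSTRUCTION

Take $K=N$. Each round proceeds as follows.

1. Choose $\hat\delta_{r,i}$ with $\|\hat\delta_{r,i}\|=\rho\|M_{r,i}\|$. One choice is (1) with $\epsilon=0$, using any direction in a layer whose drift vanishes.
2. Send $w_r+\delta_{r,i}$, where $\delta_{r,i}=\pm\hat\delta_{r,i}$ with fresh independent fair signs.
3. Set $w_{r+1}=w_r+\bar\Delta_r$ and $M_{r+1,i}=\delta_{r,i}+\Delta_{r,i}$.

The server can carry out step 3 by subtracting $\bar\delta_r$ from the usual average. Client computation and communication are unchanged.

### 4.2 PROTECTION–CONVERGENCE TRADE-OFF

**Theorem 4.1.** *Let $\theta>1/2$. Signed CloakFL has the following properties.*

*(a) For all $\rho\in[0,1]$ and all $\kappa$, $\ \mathbb E[F(w_T)]-F^\star=O(1/T)$.*

*(b) If in addition Assumption 3.2 holds and each $\nabla F_i$ is differentiable at $w^\star$, then*

$$\limsup_{T\to\infty}T\big(\mathbb E[F(w_T)]-F^\star\big)\le\frac{\theta^2\kappa\sigma^2}{2\mu(2\theta-1)NE}.$$

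*(c) Let $\rho=1$, and let $\sigma_0^2\ge0$ be a lower bound on the variance of every stochastic gradient. Then for $1\le k\le N$,*

$$\liminf_{T\to\infty}T\,\mathrm{Gap}_T(k)\ge\frac{\theta(\zeta^2+\sigma_0^2/E)}{4Lk}.$$

*(d) For every $\rho>1$, the expected error grows exponentially on a one-dimensional quadratic.*

The bound in (b) does not depend on $\rho$. Under its hypotheses, with $\theta=2$, $\rho=1$ and $\sigma>0$, the gap is asymptotically at least $3N(E\zeta^2+\sigma_0^2)/(4\kappa^2k\sigma^2)$ times the server's error. This factor grows linearly with the number of clients. Appendix E contains the proof.

## 5 CONCLUSION

The convergence of CloakFL can be guaranteed by a condition on its calibration ratio, with no assumption on the perturbations it produces. The critical ratio is $2\sqrt\kappa/(\kappa+1)$ for arbitrary directions and has the same order for drift directions. Random signs and update averaging move it to $1$. At that value the proxies are provably worse than the global model, which still converges at rate $O(1/T)$.

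## A DISCUSSIONS & LIMITATIONS

**Asymptotic bounds.** The original bound is explicit for every $T$, whereas ours have explicit leading constants only. The remainders depend on the problem and algorithm parameters, including $1/\epsilon$ in Theorems 3.1 and 3.2. Those theorems rely on $\epsilon$ damping the perturbations once the drifts are small, which happens late when $\epsilon$ is tiny. Theorem 4.1 has no such dependence.

**What remains open.** We determine the threshold for drift directions only up to a constant factor, and we do not settle $\rho=\rho_\star$. The divergent instances are worst cases and do not conflict with the experiments of Anonymous (2026).

**Scope of protection.** The gap in Theorem 4.1 tends to zero and concerns only the attacks of Section 2.3. It does not cover arbitrary fine-tuning or averaging across rounds.

## B RELATED WORK

**Unperturbed local SGD.** Khaled et al. (2020) and Koloskova et al. (2020) obtain linear speedup without bounded gradients. Patel et al. (2026) give finer rates under second-order heterogeneity. These works have $\delta=0$, and we claim nothing new in that case.

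**Perturbed broadcasts.** Amiri et al. (2020) study noisy downlinks. Wei & Shen (2022) obtain $O(1/T)$ for zero-mean noise of power $O(1/T^2)$ under bounded gradients, also with client sampling. FedInit (Sun et al., 2023; Shen et al., 2026) is the closest feedback scheme known to us. It moves a client's starting point linearly away from its last local model, and the 2023 analysis takes a coefficient of at most $\sqrt2/12$. These results do not cover the biased, nonlinear rule (1).

**Borrowed ideas.** The heavy-ball method is due to Polyak (1964). Lemma C.5 uses the multiplier technique for quadratic constraints, as in Lessard et al. (2016). The number $\rho_\star$ is the classical Kantorovich constant. A threshold depending on $B$ appears for Byzantine-robust learning in Allouah et al. (2023), and Beznosikov et al. (2023) show that biased compression can diverge on quadratics. Applying updates to an unperturbed server model appears in Philippenko & Dieuleveut (2021) and Wei & Shen (2022). Cancelling bias by symmetric signs is standard (Spall, 1992).

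## C PROOF OF THE CONVERGENCE RESULTS

### C.1 ADDITIONAL NOTATION

Let $h_r=\sum_e\eta_{r,e}$. Both schedules satisfy $h_{r+1}/h_r\to1$ and $\sum_rh_r^2<\infty$, and under (2) we have $rh_r\to\theta/\mu$. The letter $C$ denotes constants independent of $r$. Let $\mathcal F_r$ be the history before $\mathcal S_r$ is drawn. Put

$$g_r=\nabla F(w_r),\qquad X_r=\mathbb E[F(w_r)]-F^\star,\qquad Z_r=\big(1+\max_{j\le r}X_j\big)^{1/2}.$$

Let $\xi_{r,e,i}$ be the gradient noise, $\Xi_r=\sum_{i\in\mathcal S_r}\sum_e\|\xi_{r,e,i}\|$, and $J_r=1+\|g_r\|+\Xi_r$. Smoothness gives $\mathbb E\|g_r\|^2\le2LX_r$, so $\|J_r\|_{L^2}\le CZ_r$.

### C.2 KEY LEMMAS

**Lemma C.1** (Chung, 1954)**.** *Let $a>k\ge0$, $b\ge0$ and $V_r\ge0$. If*

$$V_{r+1}\le\Big(1-\frac{a+o(1)}r\Big)V_r+\frac{b+o(1)}{r^{k+1}},$$

*then $\limsup r^kV_r\le b/(a-k)$. The reversed recursion gives $\liminf r^kV_r\ge b/(a-k)$.*

*Proof.* The sequence $y_r=r^kV_r$ obeys $y_{r+1}\le(1-\frac{a-k+o(1)}r)y_r+\frac{b+o(1)}r$, or its reverse, and $\sum1/r=\infty$. □

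**Lemma C.2** (Splitting the gradients)**.** *In the strongly convex case, put $B=1/\rho_\star$. In both settings we can write $\nabla F_i(w)=G_i(w)+c_i(w)$ with*

$$\sum_ic_i=0,\qquad\frac1N\sum_i\|c_i\|^2\le\zeta^2,\qquad\frac1N\sum_i\|G_i\|^2\le B^2\|\nabla F\|^2.$$

*Proof.* In the strongly convex case take $c_i=\nabla F_i(w^\star)$ and $x=w-w^\star$. Theorem 2.1.12 of Nesterov (2004) states that $\|G_i\|^2\le(L+\mu)\langle G_i,x\rangle-L\mu\|x\|^2$. Averaging and maximizing over $\|x\|$ gives

$$\frac1N\sum_i\|G_i\|^2\le(L+\mu)\|\nabla F\|\|x\|-L\mu\|x\|^2\le\frac{(L+\mu)^2}{4L\mu}\|\nabla F\|^2 .$$

In the non-convex case let $S^2=\frac1N\sum_i\|\nabla F_i-\nabla F\|^2$, so that $S\le\sqrt{B^2-1}\,\|\nabla F\|+\zeta$. Choose $t\in[0,1]$ with $tS=\min\{S,\sqrt{B^2-1}\,\|\nabla F\|\}$, and set $c_i=(1-t)(\nabla F_i-\nabla F)$. The two mean squares are then $(1-t)^2S^2$ and $\|\nabla F\|^2+t^2S^2$, as required. □

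**Lemma C.3** (Stale variables)**.** *Fix a client $i$, $k\ge1$, $j\ge0$ and $\rho'\in[0,1)$. Let $y_r\ge0$ be $\mathcal F_r$-measurable and in $L^k$. Suppose that for large $r$,*

$$y_{r+1}\le\big(1-(1-\rho')\mathbf 1\{i\in\mathcal S_r\}\big)y_r+a_r,\qquad\|a_r\|_{L^k}\le h_r^jb_r .$$

*Then $\|y_{r+1}\|_{L^k}\le Ch_r^j(1+\max_{l\le r}b_l)$. If $b_r\to0$, this norm is $o(h_r^j)$.*

*Proof.* Since $\mathcal S_r$ is independent of $\mathcal F_r$, Minkowski's inequality gives $\|y_{r+1}\|_{L^k}\le\beta\|y_r\|_{L^k}+h_r^jb_r$, where $\beta^k=1-\frac KN(1-\rho'^k)<1$. Divide by $h_r^j$ and use $\beta(h_{r-1}/h_r)^j\le(1+\beta)/2$ for large $r$. □

**Lemma C.4** (Local training and cold starts)**.** *For $i\in\mathcal S_r$,*

$$\Delta_{r,i}=-h_rG_i(w_r)+h_rn_{r,i}+\chi_{r,i},\qquad n_{r,i}:=-c_i(w_r)-\frac1{h_r}\sum_e\eta_{r,e}\xi_{r,e,i},$$

*where*

$$\|\chi_{r,i}\|\le Ch_r(\|\delta_{r,i}\|+h_rJ_r),\qquad\|\Delta_{r,i}\|\le Ch_r(\|\delta_{r,i}\|+J_r).\tag{3}$$

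*Let $\omega_r$ be the largest perturbation norm among first-time participants in round $r$, or zero if there are none. For a calibrated rule with $\rho\le1$, $\|\omega_r\|_{L^2}$ decays geometrically.*

*Proof.* Let $y^0,\dots,y^E$ be the local iterates. The discrete Grönwall inequality gives

$$\max_e\|y^e-y^0\|\le\exp(Lh_r)\,h_r\big(\|\nabla F_i(y^0)\|+\Xi_r\big).\tag{4}$$

By Lemma C.2, $\|\nabla F_i(y^0)\|\le C(1+\|g_r\|+\|\delta_{r,i}\|)$. Since $\chi_{r,i}=-\sum_e\eta_{r,e}(\nabla F_i(y^e)-\nabla F_i(w_r))$, both bounds in (3) follow. They also show by induction that the iterates have finite second moments, and finite fourth moments under Assumption 3.2.

Now let $U_r=\max_i\|M_{r,i}\|$. Then $\omega_r\le U_r$, and

$$U_{r+1}\le U_r+Ch_r(U_r+J_r),\qquad\|g_{r+1}\|\le\|g_r\|+LU_{r+1}.$$

For $\tau>0$, the variable $Y_r=U_r+\tau(1+\|g_r\|)$ therefore satisfies

$$Y_{r+1}\le(1+\tau L)\big(Y_r+C_\tau h_r(Y_r+\Xi_r)\big).$$

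Conditionally on the whole sampling sequence, its $L^2$ norm is thus at most $C'_\tau(1+2\tau L)^r$, uniformly in that sequence. A first-time participant appears in round $r$ with probability at most $N(1-K/N)^r$. Choosing $\tau$ with $(1+2\tau L)^2(1-K/N)<1$ finishes the proof. □

The next lemma is the source of the threshold.

**Lemma C.5** (Energy inequality)**.** *Let $h,t>0$ and $0<\varrho<1$. If vectors $s,s',G$ satisfy $\|s'+hG\|\le\rho\|s\|$, then for every $g$,*

$$\langle g,s'\rangle\le\frac{h\big(\|g\|^2/t-2\langle g,G\rangle+t\varrho^2\|G\|^2\big)}{2(1-\varrho^2)}+\frac t{2h}\big(\rho^2\|s\|^2-\varrho^2\|s'\|^2\big).$$

*Proof.* Add the nonnegative quantity $\frac t{2h}(\rho^2\|s\|^2-\|s'+hG\|^2)$ to the left side. The result is

$$\Big[\langle g-tG,s'\rangle-\frac{t(1-\varrho^2)}{2h}\|s'\|^2\Big]-\frac{th}2\|G\|^2+\frac t{2h}\big(\rho^2\|s\|^2-\varrho^2\|s'\|^2\big).$$

The bracket is at most $h\|g-tG\|^2/(2t(1-\varrho^2))$. Expanding the square gives the claim. □

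### C.3 ONE-ROUND RECURSION WITH FEEDBACK

**Step 1: decomposing the stored updates.** For $i\in\mathcal S_r$, set $A_{r,i}=\delta_{r,i}M_{r,i}^\top/\|M_{r,i}\|^2$, or $A_{r,i}=0$ if $M_{r,i}=0$. Then $\|A_{r,i}\|\le\rho\lambda_r$, and $\delta_{r,i}=A_{r,i}M_{r,i}$ for returning clients. Starting from zero, define for $i\in\mathcal S_r$

$$\begin{aligned}
s_{r+1,i}&=A_{r,i}s_{r,i}-h_rG_i(w_r),\\
u_{r+1,i}&=A_{r,i}u_{r,i}+h_rn_{r,i},\\
f_{r+1,i}&=A_{r,i}f_{r,i}+\chi_{r,i}+\delta_{r,i}\mathbf 1\{i\text{ is new}\}.
\end{aligned}$$

Leave all three unchanged for $i\notin\mathcal S_r$. By induction, $M_{r,i}=s_{r,i}+u_{r,i}+f_{r,i}$. Also $w_{r+1}-w_r=\frac1K\sum_{i\in\mathcal S_r}M_{r+1,i}$.

We have $\|\delta_{r,i}\|\le\rho\|M_{r,i}\|+\omega_r$. For large $r$, (3) then shows that participants satisfy

$$\|M_{r+1,i}\|\le\tfrac{1+\rho}2\|M_{r,i}\|+C(h_rJ_r+\omega_r).$$

Apply Lemma C.3 to $M$, and then to $u$ and $f$, using $\|\omega_r\|_{L^2}=o(h_r^2)$. This gives

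$$\|M_{r+1,i}\|_{L^2}\le Ch_rZ_r,\qquad\|u_{r+1,i}\|_{L^2}\le Ch_r,\qquad\|f_{r+1,i}\|_{L^2}\le Ch_r^2Z_r.\tag{5}$$

Hence $\|w_{r+1}-w_r\|_{L^2}\le Ch_rZ_r$. When $\epsilon>0$, (3) also gives $\|\lambda_r\|_{L^2}\le Ch_rZ_r$.

**Step 2: descent from $s$.** Fix $\varrho\in(\rho,1/B)$ and set

$$t=\frac1{\varrho B},\qquad\alpha_\varrho=\frac{1-\varrho B}{1-\varrho^2},\qquad c=\frac KN\Big(1-\frac{\rho^2}{\varrho^2}\Big),\qquad\Psi_r=\frac{t\varrho^2}{2Kh_{r-1}}\sum_{i=1}^N\mathbb E\|s_{r,i}\|^2,$$

with $\Psi_0=0$. Apply Lemma C.5 with $g=g_r$ to each participant, average, and take expectations. The set $\mathcal S_r$ is uniform and independent of $\mathcal F_r$. So by Lemma C.2 the first term contributes at most $-\alpha_\varrho h_r\mathbb E\|g_r\|^2$. Because absent clients keep their values, the second contributes exactly $(1-c)\frac{h_{r-1}}{h_r}\Psi_r-\Psi_{r+1}$.

Let $V_r=X_r+\Psi_r$. Smoothness of $F$ and $\mathbb E[\bar n_r\mid\mathcal F_r]=0$ now give, for large $r$,

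$$V_{r+1}\le X_r-\alpha_\varrho h_r\mathbb E\|g_r\|^2+(1-c/2)\Psi_r+I_r+I'_r,\tag{6}$$

where

$$I_r=\frac\rho N\sum_i\mathbb E\big[\lambda_r\|g_r\|\|u_{r,i}\|\big],\qquad I'_r=\|g_r\|_{L^2}\sum_i\|f_{r+1,i}\|_{L^2}+\frac L2\mathbb E\|w_{r+1}-w_r\|^2 .$$

By (5), $I'_r\le Ch_r^2Z_r^2$.

**Step 3: bias from $u$.** Let $\epsilon>0$. The term $I_r$ contains a product of three variables, and only second moments are available. We therefore pair each noise term with the gradient of the round in which it was generated. Starting from zero, define

$$z_{r+1,i}=\rho z_{r,i}+h_r\|g_r\|\|n_{r,i}\|\quad(i\in\mathcal S_r),\qquad z_{r+1,i}=z_{r,i}\quad(i\notin\mathcal S_r),$$

and put $q_{r,i}=(\|g_r\|\|u_{r,i}\|-z_{r,i})_+$. Since $\|g_{r+1}\|\le\|g_r\|+L\|w_{r+1}-w_r\|$,

$$q_{r+1,i}\le\big(1-(1-\rho)\mathbf 1\{i\in\mathcal S_r\}\big)q_{r,i}+L\|w_{r+1}-w_r\|\|u_{r+1,i}\|.\tag{7}$$

The conditional second moment of $n_{r,i}$ is bounded, so Lemma C.3 gives $\|z_{r,i}\|_{L^2}\le Ch_rZ_r$. Applied to (7), together with Cauchy–Schwarz, it gives $\mathbb Eq_{r,i}\le Ch_r^2Z_r$. As $\lambda_r\le1$,

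$$I_r\le\frac1N\sum_i\big(\mathbb E[\lambda_rq_{r,i}]+\|\lambda_r\|_{L^2}\|z_{r,i}\|_{L^2}\big)\le Ch_r^2Z_r^2.\tag{8}$$

### C.4 SOLVING THE RECURSION

**Proof of Theorem 3.2.** Let $\hat V_r=1+\max_{j\le r}V_j\ge Z_r^2$. By (6) and (8), $\hat V_{r+1}\le(1+Ch_r^2)\hat V_r$. Hence $\hat V_r$ and $Z_r$ are bounded. Summing (6) gives $\sum_rh_r\mathbb E\|g_r\|^2<\infty$. The claim follows because $\sum_{r<T}h_r=\Omega(\sqrt T/\log T)$. □

**Proof of Theorem 3.1.** The same argument bounds $Z_r$. Strong convexity gives $\mathbb E\|g_r\|^2\ge2\mu X_r$, so for large $r$,

$$V_{r+1}\le(1-2\mu\alpha_\varrho h_r)V_r+I_r+I'_r,\qquad I_r+I'_r=O(h_r^2).\tag{9}$$

Choose $\varrho$ so close to $\rho$ that $2\theta\alpha_\varrho>1$. Lemma C.1 yields $X_r\le V_r=O(1/r)$.

Now impose Assumption 3.2. Since $\|g_r\|_{L^2}\to0$, Lemma C.3 gives

$$\|s_{r,i}\|_{L^2}+\|z_{r,i}\|_{L^2}=o(h_r),\qquad\|u_{r,i}\|_{L^4}=O(h_r),\qquad\|q_{r,i}\|_{L^{4/3}}=O(h_r^2).$$

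The last bound uses Hölder's inequality in (7). Also $\|\lambda_r\|_{L^4}\to0$, so (8) gives $I_r=o(h_r^2)$. For the same reason $\|\lambda_ru_{r,i}\|_{L^2}=o(h_r)$, and therefore $w_{r+1}-w_r=h_r\bar n_r+o(h_r)$ in $L^2$.

The noise terms are orthogonal, and $\sum_e\eta_{r,e}^2/h_r^2\to1/E$. With the variance formula for sampling without replacement, this gives $\mathbb E\|\bar n_r\|^2\le v+o(1)$. Thus $I'_r\le\frac L2h_r^2(v+o(1))$. Apply Lemma C.1 to (9) and let $\varrho\downarrow\rho$. □

**Proof of the upper bound in Proposition 3.4.** Inequality (6) and the bound on $I'_r$ remain valid for $\epsilon=0$. Put $b^2=\zeta^2+\sigma^2/E$ and $y_r=\frac1N\sum_i\mathbb E\|u_{r,i}\|^2$. The inequality $(\rho x+x')^2\le\rho x^2+x'^2/(1-\rho)$ gives

$$y_{r+1}\le\Big(1-\frac KN(1-\rho)\Big)y_r+\frac KN\cdot\frac{h_r^2(b^2+o(1))}{1-\rho}.$$

Hence $\sqrt{y_r}\le h_r(b+o(1))/(1-\rho)$. Young's inequality gives

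$$I_r\le\frac{\alpha_\varrho}2h_r\mathbb E\|g_r\|^2+h_r(b'+o(1)),\qquad b'=\frac{\rho^2b^2}{2\alpha_\varrho(1-\rho)^2}.$$

So (6) becomes

$$V_{r+1}\le(1-\mu\alpha_\varrho h_r)V_r+h_r(b'+o(1))+Ch_r^2\hat V_r .$$

For large $r$ this implies $1+V_{r+1}\le(1-\mu\alpha_\varrho h_r/2)\hat V_r+Ch_r$, so $\hat V_r$ is bounded. Lemma C.1 with $k=0$ then gives $\limsup V_r\le b'/(\mu\alpha_\varrho)$. Let $\varrho\downarrow\rho$ and use $\alpha(1-\rho)\ge(1-\rho/\rho_\star)/2$. □

**Remark C.6** (The original perturbation model)**.** Let $K=N$ and $\theta=2$, and suppose the perturbations obey the three moment conditions in Section 3.4. By (3), $w_{r+1}-w_r=\bar\delta_r-h_rg_r+h_r\bar n_r+\bar\chi_r$ with $\|\bar\chi_r\|_{L^2}\le Ch_r^2\sqrt{1+X_r}$. The terms $\bar\delta_r$ and $\bar n_r$ are conditionally centered and orthogonal. Smoothness gives $X_{r+1}\le(1-2\mu h_r)X_r+Ch_r^2(1+X_r)$, so $X_r\to0$. The last term can then be replaced by $\frac L2h_r^2(\frac{\sigma^2}{NE}+\frac{\varepsilon_{\rm agg}^2}{E^2}+o(1))$. By Lemma C.1, $C_{\rm old}$ may asymptotically be replaced by $\frac13(\sigma^2/N+\varepsilon_{\rm agg}^2/E)$.

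## D PROOF OF THE SHARPNESS RESULTS

### D.1 ADDITIONAL NOTATION

Let $\ell=\sqrt{\mu L}$, $H=\ell\rho_\star$, $b=\ell\sqrt{1-\rho_\star^2}$ and $H'=L+\mu-H$. The matrices

$$Q_\pm=\begin{pmatrix}H&\pm b\\ \pm b&H'\end{pmatrix}$$

have trace $L+\mu$ and determinant $L\mu$, so their eigenvalues are $\mu$ and $L$. Also $\|Q_\pm e_1\|=\ell$. A client with objective $\frac12w^\top Qw$ has model update

$$m=(I-h_rQ)\delta-h_rQw_r,\qquad\|I-h_rQ\|\le1,\tag{10}$$

since $h_r\le1/(4L)$. Write $w_r=(x_r,y_r)$ and $p_r=h_rx_r$, and start at $(x_0,0)$ with $x_0>0$. Superscripts denote coordinates.

### D.2 PROOF OF THEOREM 3.3(a)

It suffices to treat $\rho_\star<\rho<1$. Take two clients with Hessians $Q_\pm$. Use no perturbation before a large round $r_0$, and afterwards use

$$\delta_{r,\pm}=\rho\|M_{r,\pm}\|\,(b,\mp H)/\ell .$$

By mirror symmetry, $y_r=0$ and the two stored vectors have a common norm $a_r$. Since $\delta_{r,\pm}\perp Q_\pm e_1$, (10) gives for $r\ge r_0$

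$$x_{r+1}=(1-Hh_r)x_r+\rho ba_r/\ell,\qquad a_{r+1}=\sqrt{\rho^2a_r^2+\ell^2p_r^2}+O(h_ra_r).$$

In particular $x_r>0$. The ratio $\psi_r=a_r/(\ell p_r)$ satisfies

$$\psi_{r+1}=\frac{p_r}{p_{r+1}}\Big(\sqrt{1+\rho^2\psi_r^2}+O(h_r\psi_r)\Big),\qquad\frac{p_r}{p_{r+1}}\le1+o(1).$$

For large $r_0$ we get $\psi_{r_0}\le2$ and $\psi_{r+1}\le\frac{1+\rho}2\psi_r+2$, so $\psi_r\le4/(1-\rho)$. It follows that $p_r/p_{r+1}\to1$. The map $\psi\mapsto\sqrt{1+\rho^2\psi^2}$ is a contraction, so $\psi_r\to(1-\rho^2)^{-1/2}$. Therefore

$$\frac{x_{r+1}}{x_r}=1+(c+o(1))h_r,\qquad c=\frac{\rho b}{\sqrt{1-\rho^2}}-H .$$

Since $H/b=\rho_\star/\sqrt{1-\rho_\star^2}$ and $\rho>\rho_\star$, we have $c>0$. If $\liminf rh_r>1/c$, which under (2) means $\theta>\mu/c$, then both $x_r$ and $p_r$ tend to infinity.

It remains to check Definition 2.1. For large $r_0$, both drifts have norm at least $bp_r/2$ in every round. The trajectory is proportional to $x_0$, and $\inf_rp_r>0$. A large $x_0$ therefore makes $\lambda_r=1$ for all $r\ge1$, so the rule is $\rho$-calibrated.

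By Lemma C.2, this instance satisfies the hypothesis of Theorem 3.2 with $\zeta=0$ and $B=1/\rho_\star$, and every $B>1$ arises in this way. That theorem's schedule has $rh_r\to\infty$, so the same argument applies with $\eta$ small enough that $h_0\le1/(4L)$. □

### D.3 PROOF OF THEOREM 3.3(b)

Here and in D.4, $\mu=1$ and $\kappa\ge400$. Thus $H\in[1.995,2]$, $b\in[0.995\sqrt\kappa,\sqrt\kappa]$ and $H'\in[\kappa-1,\kappa]$. Since $h_{r+1}=h_r/(1+h_r/\theta)$ and $\theta\ge1/2$, the inequality

$$x_{r+1}\ge x_r+2p_r\tag{11}$$

implies $p_{r+1}\ge p_r$. If it holds for all $r\ge1$, then $x_r\to\infty$. In both examples the unperturbed first round gives $y_1=0$ and $0.99p_0\le p_1\le p_0$.

Take three clients with Hessians $Q_+$, $Q_-$ and $Q_0=\mathrm{diag}(1,H')$. Below, $o(1)$ refers to $h_0\to0$ and $p_0\to\infty$, uniformly in the round. Suppose that for some $r\ge1$,

$$0.99p_0\le p_1\le\dots\le p_r,\qquad|y_s|\le x_s/(4\sqrt\kappa)\quad(s\le r).$$

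For $s\le r$ we then have $\|Q_iw_s\|\le1.3\sqrt\kappa\,x_s$ for all clients, and $\|Q_\pm w_s\|\ge0.7\sqrt\kappa\,x_s$. By (10) and $\rho\le1/10$,

$$\|M_{s,i}\|,\|M_{s+1,i}\|\le1.5\sqrt\kappa\,p_s,\qquad\|\delta_{s,i}\|\le0.15\sqrt\kappa\,p_s,\qquad\|M_{s+1,\pm}\|\ge0.55\sqrt\kappa\,p_s .$$

Hence $p_{s+1}=(1+o(1))p_s$. Up to errors $o(p_s)$, the drifts are

$$d_{s,0}=\big(\tfrac23(H-1)p_s,\ 0\big),\qquad d_{s,\pm}=-h_s\big(\tfrac13(H-1)x_s\pm by_s,\ \pm bx_s\big).$$

In particular $|d^{(1)}_{s,\pm}|\le0.6\|d_{s,\pm}\|/\sqrt\kappa$.

No client receives its own drift, so $d_{r-1,0}$ goes to client $+$ or client $-$. Under any assignment, therefore,

$$\sum_i\delta^{(1)}_{r,i}\ge\rho(0.54\sqrt\kappa-1.8)p_r\ge\tfrac12\rho\sqrt\kappa\,p_r\ge12p_r,$$

where we used $\sqrt\kappa\ge240$. So $x_{r+1}-x_r\ge(4-\frac53-o(1))p_r$, which gives (11). Finally,

$$|y_{r+1}|\le(1-h_rH')\frac{x_r}{4\sqrt\kappa}+0.15\sqrt\kappa\,p_r\le\frac{x_r}{4\sqrt\kappa}.$$

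This closes the induction once $\gamma$, and then $x_0$, are large enough. □

### D.4 PROOF OF THEOREM 3.3(c)

Take four clients with Hessians $Q_+,I,Q_-,I$. Client $i$ receives the drift of client $i+1$ modulo $4$. Choose $p_0\ge250\epsilon$. Reflecting the second coordinate and shifting the indices by two preserves the system, so $y_r=0$. Let $a_r$ be the stored norm of clients 1 and 3, and $a'_r$ that of clients 2 and 4.

Suppose that for some $r\ge1$,

$$0.99p_0\le p_1\le\dots\le p_r\le1.1p_{r-1}.\tag{12}$$

By (10), $a_{s+1}\le\rho a_s+\sqrt\kappa\,p_s$ and $a'_{s+1}\le\rho a'_s+p_s$. Since $1-\rho\ge10/\sqrt\kappa$ and $h_s\le1/(4\kappa)$, for $s\le r$ we get

$$a_s,a_{s+1}\le\frac{\kappa p_s}{9.9}\le\frac{x_s}{39},\qquad a'_s,a'_{s+1}\le\frac{\sqrt\kappa\,p_s}{9.9}\le\frac{x_s}{39\sqrt\kappa}.\tag{13}$$

Consider the cone $\mathcal C=\{z:19\sqrt\kappa\,|z^{(2)}|\le z^{(1)}\}$. On it, $0\le\langle Q_\pm e_1,z\rangle\le3z^{(1)}$. We claim that $\delta_{s,1}\in\mathcal C$ for $s\le r$. This is clear for $s=0$. If it holds in round $s$, then

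$$d^{(1)}_{s,2}=\frac{h_s}2\Big((H-1)x_s+\langle Q_+e_1,\delta_{s,1}\rangle-\delta^{(1)}_{s,2}\Big)\ge0.49p_s,\qquad|d^{(2)}_{s,2}|=h_s|\delta^{(2)}_{s,2}|\le\frac{p_s}{39\sqrt\kappa}.$$

So $d_{s,2}\in\mathcal C$, and hence $\delta_{s+1,1}\in\mathcal C$.

The same estimates give $d^{(1)}_{s,2}\ge120\epsilon$, so $\delta^{(1)}_{s+1,1}\ge0.98\rho a_{s+1}$. The second coordinate of (10), together with (13), gives

$$a_{s+1}\ge bp_s-\frac{a_s}{19\sqrt\kappa}\ge0.98\sqrt\kappa\,p_s .$$

Consequently,

$$\begin{aligned}
m^{(1)}_{r,1}&\ge(1-3h_r)\delta^{(1)}_{r,1}-2p_r\ge0.95\rho\sqrt\kappa\,p_{r-1}-2p_r,\\
m^{(1)}_{r,2}&\ge-\rho a'_r-p_r\ge-0.11\rho\sqrt\kappa\,p_{r-1}-p_r .
\end{aligned}$$

Averaging and using $\rho\sqrt\kappa\ge10$ gives $x_{r+1}-x_r\ge4.2p_{r-1}-1.5p_r\ge2p_r$, which is (11). By (13) we also have $x_{r+1}\le\frac{40}{39}x_r$. Thus (12) holds for $r+1$. □

### D.5 THE EXAMPLE IN PROPOSITION 3.4

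Take $N=K=3$, $E=1$, exact gradients and a fixed cyclic assignment. On $\mathbb R$, let $F_i(w)=\mu w^2/2-t_iw$ with $(t_1,t_2,t_3)=(a,a,-2a)$ and $a=\zeta/\sqrt2>0$.

By Appendix C, $w_r$ is bounded and $M_{r,i}=O(h_r)$. So $d_{r,i}$ eventually has the sign of $t_i$. From then on, client $i$ receives a fixed direction $o_i\in\{\pm1\}$, with $o_3=1$ and $o_1=-o_2$. The ratio $\psi_{r,i}=m_{r,i}/h_r$ satisfies

$$\psi_{r,i}=\rho o_i|\psi_{r-1,i}|+t_i-\mu w_r+o(1).$$

The map $\psi\mapsto\rho o_i|\psi|+y$ is a contraction with fixed point $(y+\rho o_i|y|)/(1-\rho^2)$. Since $w_{r+1}-w_r\to0$, $\psi_{r,i}$ is within $o(1)$ of this fixed point at $y=t_i-\mu w_r$. Averaging gives

$$w_{r+1}=w_r+h_r\Big(\frac{-\mu w_r+\frac\rho3|2a+\mu w_r|}{1-\rho^2}+o(1)\Big).$$

The fraction is piecewise linear in $w_r$ with strictly negative slopes. So $w_r$ converges to its zero, $2a\rho/(\mu(3-\rho))$. The excess loss there is $\rho^2\zeta^2/(\mu(3-\rho)^2)$. □

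## E PROOF OF THEOREM 4.1

For a constant $\Lambda>0$, put

$$x_r=w_r-w^\star,\qquad P_r=\frac1N\sum_i\|M_{r,i}\|^2,\qquad W_r=\|x_r\|^2+\Lambda P_r,\qquad J'_r=1+\sqrt{W_r}+\Xi_r .$$

Let $\mathbb E_r$ condition on the history and on the vectors $\hat\delta_{r,i}$. By (4),

$$\Delta_{r,i}=-h_r\nabla F_i(w_r+\delta_{r,i})-\sum_e\eta_{r,e}\xi_{r,e,i}+O(h_r^2J'_r),\qquad\|\Delta_{r,i}\|\le Ch_rJ'_r.\tag{14}$$

Averaging over the sign gives

$$\mathbb E_r\langle\delta_{r,i},\nabla F_i(w_r+\delta_{r,i})\rangle=\tfrac12\big\langle\hat\delta_{r,i},\nabla F_i(w_r+\hat\delta_{r,i})-\nabla F_i(w_r-\hat\delta_{r,i})\big\rangle\in[\mu,L]\cdot\|\hat\delta_{r,i}\|^2.\tag{15}$$

**(a)** Expand the squares and use (14), (15) and $\rho\le1$. For large $r$,

$$\begin{aligned}
\mathbb E_rP_{r+1}&\le(1-2\mu h_r)P_r+Ch_r^2(1+W_r),\\
\mathbb E_r\|x_{r+1}\|^2&\le(1-2\mu h_r)\|x_r\|^2+2Lh_r\|x_r\|\sqrt{P_r}+Ch_r^2(1+W_r).
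\end{aligned}$$

Since $2\|x_r\|\sqrt{P_r}\le W_r/\sqrt\Lambda$,

$$\mathbb E_rW_{r+1}\le(1-\nu h_r)W_r+Ch_r^2(1+W_r),\qquad\nu=2\mu-L/\sqrt\Lambda.\tag{16}$$

Choose $\Lambda$ with $\nu\theta/\mu>1$. Lemma C.1 gives $\mathbb EW_r=O(1/r)$, and $X_r\le\frac L2\mathbb EW_r$.

We also record a consequence of (14):

$$\Delta_{r,i}=-h_r\nabla F_i(w^\star)-\sum_e\eta_{r,e}\xi_{r,e,i}+O(h_r^{3/2})\quad\text{in }L^2.\tag{17}$$

**(b)** By (14), $W_{r+1}$ differs from $\|x_r\|^2+\Lambda\rho^2P_r$ by at most $C(h_r\sqrt{W_r}J'_r+h_r^2J_r'^2)$. Under Assumption 3.2, its conditional variance is therefore at most $C(h_r^2W_r(1+W_r)+h_r^4(1+W_r)^2)$. Combining this with (16) and part (a),

$$\mathbb EW_{r+1}^2\le(1-2\nu h_r+Ch_r^2)\,\mathbb EW_r^2+O(r^{-3}).$$

Lemma C.1 with $k=2$ gives $\|W_r\|_{L^2}=O(h_r)$.

Consider the gradient bias

$$\beta_r=\frac1{2N}\sum_i\big(\nabla F_i(w_r+\hat\delta_{r,i})+\nabla F_i(w_r-\hat\delta_{r,i})\big)-g_r .$$

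When each gradient is expanded at $w^\star$, the constant and linear terms cancel. So $\|\beta_r\|^2\le\phi(W_r)W_r$ for a bounded function $\phi$ that tends to zero at zero. By Cauchy–Schwarz and bounded convergence, $\mathbb E\|\beta_r\|^2=o(h_r)$. As $\mathbb E\|g_r\|^2=O(h_r)$, (14) gives

$$\mathbb E\langle g_r,\bar\Delta_r\rangle=-h_r\mathbb E\|g_r\|^2+o(h_r^2).$$

Smoothness and (17) then yield

$$X_{r+1}\le(1-2\mu h_r)X_r+\frac L2h_r^2\Big(\frac{\sigma^2}{NE}+o(1)\Big),$$

and Lemma C.1 proves the claim.

**(c)** Let $\rho=1$. Expand $P_{r+1}$ again, now using the upper bound in (15). With (14), (17) and $\mathbb EP_r\to0$, we obtain

$$\mathbb EP_{r+1}\ge(1-2Lh_r)\,\mathbb EP_r+h_r^2\big(\zeta^2+\sigma_0^2/E-o(1)\big).$$

The reversed form of Lemma C.1 gives

$$\liminf_{r\to\infty}r\,\mathbb EP_r\ge\frac{\theta^2(\zeta^2+\sigma_0^2/E)}{\mu^2(2\theta\kappa-1)}\ge\frac{\theta(\zeta^2+\sigma_0^2/E)}{2\mu L}.$$

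The signs are independent, so the coalition's average perturbation is conditionally centered with second moment $\mathbb EP_T/k$. Strong convexity gives $\mathrm{Gap}_T(k)\ge\mu\,\mathbb EP_T/(2k)$ for raw proxies.

Local training moves the coalition's average by $O(1/T)$ in $L^2$. It starts from a point where $\nabla F$ is $O(T^{-1/2})$ in $L^2$. By convexity, it lowers the expected loss by at most $O(T^{-3/2})$, which does not affect the limit.

**(d)** Take $F_i(w)=\mu w^2/2$ on $\mathbb R$, with $E=1$, exact gradients and $w_0\ne0$. Then

$$M_{r+1,i}=(1-\mu h_r)\delta_{r,i}-\mu h_rw_r,\qquad w_{r+1}=(1-\mu h_r)w_r-\mu h_r\bar\delta_r .$$

We have $P_1>0$ and $\mathbb EP_{r+1}\ge\rho^2(1-\mu h_r)^2\,\mathbb EP_r$, so $\mathbb EP_r$ grows exponentially when $\rho>1$. Finally, $\mathbb Ew_{r+1}^2\ge\mu^2h_r^2\rho^2\,\mathbb EP_r/N$, so the expected error grows exponentially as well. □
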